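# Gaussian process regression with non-stationary kernels: a log-linear solver and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic log-linear algorithm for Gaussian process regression, in any fixed dimension, with the non-stationary isotropic Matérn kernel of Paciorek and Schervish. It computes the inverse and the log-determinant of the regularized kernel matrix, along with posterior means and variances. The $N$ points and the spatially varying length scale are arbitrary. The noise level, the accuracy, and the range of scales enter the cost only through their logarithms.

The underlying rank bound on the inverse is false for the two closest relatives of this kernel. With the squared-exponential kernel and only two length scales, regression on $\tilde O(n^2)$ points in the plane can solve an arbitrary dense $n\times n$ linear system. With a Matérn kernel of smoothness $\nu$ and very weak local anisotropy, $n^{2+O(1/\nu)}$ points suffice for any polynomially conditioned system.

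## 1 Introduction

Gaussian process regression (GPR) [19] reconstructs a function on $\mathbb R^d$ from values $y\in\mathbb R^N$, observed at points $x_1,\dots,x_N$ with noise of variance $\eta^2$. If $\mathbf K$ is the kernel matrix of these points, the central object is

$$\mathbf A=\mathbf K+\eta^2I.$$

Let $\mathbf K_*$ hold the covariances between test points and observation points, and $\mathbf K_{**}$ those among the test points. The posterior mean and covariance are

$$\mu=\mathbf K_*\mathbf A^{-1}y,\qquad \mathbf K_{**}-\mathbf K_*\mathbf A^{-1}\mathbf K_*^\top,\tag{1.1}$$

and the likelihood also requires $\log\det\mathbf A$. We ask whether these quantities can be obtained in log-linear time for the non-stationary kernels of Paciorek and Schervish [17], in which each point carries its own length scale $\sigma(x)$ or, more generally, its own matrix $\Sigma(x)$.

Rank-structured direct solvers are effective in practice [1, 15], but a log-linear guarantee requires control of the *inverse*. Schäfer, Sullivan, and Owhadi [20] obtain such control for Green's functions of elliptic operators on homogeneously distributed points. Angleitner, Faustmann, and Melenk [2] prove that the inverse is approximable by a hierarchical matrix when the kernel is a fundamental solution of a suitable constant-coefficient differential operator. Harbrecht et al. [12] use pseudodifferential calculus and quasi-uniform points. None of these frameworks covers a general $\sigma(x)$, for which the kernel need not even be continuous. Non-stationary covariances have also been compressed for the purpose of sampling [4, 7].

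Our starting point is the work of Kielstra and Lindsey [13], who extended the equispaced Fourier method [10] to the isotropic case $\Sigma(x)=\sigma^2(x)I$. They multiply by $\mathbf K$ in $O(N\log N)$ time, at a cost that is polynomial in $\kappa=\sigma_{\max}/\sigma_{\min}$ and, for Matérn kernels, in the inverse accuracy. They solve by conjugate gradients, which gives log-linear regression when the condition number stays bounded, and they leave preconditioning open. For a fixed kernel, domain, and noise level, however, the condition number typically grows like $N$.

We remove the assumption on the conditioning, and we find that the answer then depends on the member of the family.

- **Isotropic Matérn kernels admit a log-linear solver.** For every smoothness $\nu<\infty$, every $\sigma(x)$, and every point set, the inverse, the log-determinant, and the posterior means and variances cost $NL^{O(d)}$ operations. Here $L$ is logarithmic in all problem parameters (Theorem 10).
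- **The squared-exponential kernel encodes general linear systems**, even if $\sigma$ takes only two values (Theorem 13). A log-linear solver would solve dense $n\times n$ systems in $\tilde O(n^2)$ time if $d=2$, and systems with $m$ nonzeros in $\tilde O(m^{3/2})$ time if $d=3$. Here $\tilde O$ hides logarithmic factors.
- **Anisotropic Matérn kernels also encode general linear systems**, even on a regular grid with $\Sigma(x)$ nearly constant, with an overhead exponent $O(1/\nu)$ (Theorem 14).

In the last two cases we also prove, unconditionally, that well-separated blocks of $\mathbf A^{-1}$ can have polynomially large numerical rank (Corollary 15). Thus the squared-exponential kernel, which is the simplest case for multiplication and the building block of [13], is a hard case for inversion.

The positive result rests on a change of variables in the Schoenberg representation used in [13]. It writes the kernel exactly as a mixture of stationary kernels in which $\sigma(x)$ affects only the *amplitudes*. Amplitudes commute with spatial cutoffs, so no regularity of $\sigma$ is needed. We deduce a commutator estimate and iterate it over nested cutoffs, in the spirit of Combes and Thomas [5] and of Bebendorf and Hackbusch [3]. The algorithm then combines known tools: hierarchical arithmetic [9], truncated Newton iteration [11], and homotopy [18]. Our negative results follow the program of Kyng and Zhang [14] of embedding general systems into structured ones.

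The results are theoretical. The powers of $L$ are large, and we make no claim of practical speed.

### 1.1 Outline

Section 2 fixes the setting, and Section 3 derives the representation of the kernel. Section 4 presents the algorithm, which is analyzed in Section 5. Section 6 contains the negative results. Appendix A lists notation, and Appendices B–E contain the proofs.

## 2 Preliminaries

We normalize the kernels of [17] as

$$\mathcal K(x,x')=w(x)w(x')\,\frac{2^{d/2}|\Sigma(x)|^{1/4}|\Sigma(x')|^{1/4}}{|\Sigma(x)+\Sigma(x')|^{1/2}}\;\varphi\Big(\sqrt{(x-x')^\top[\Sigma(x)+\Sigma(x')]^{-1}(x-x')}\Big).\tag{2.1}$$

Here $\Sigma(x)\succ0$ has determinant $|\Sigma(x)|$, and $\varphi(0)=1$, so $w(x)\ge0$ is the marginal standard deviation. This differs from the convention of [13] only by a redefinition of $w$. The profile is a mixture of Gaussians,

$$\varphi(r)=\int_{\mathbb R}e^{-r^2/(2e^t)}\,p(t)\,dt.\tag{2.2}$$

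**Definition 1.** The profile $\varphi$ is *regular* if $p$ is a positive $C^1$ probability density and, for some $c_0\in(0,1]$,

$$\int\big(e^{c_0|t|}+e^{c_0|p'(t)/p(t)|}\big)\,p(t)\,dt<\infty.$$

The Matérn profile of smoothness $\nu>0$ has density

$$p_\nu(t)=\frac{\nu^\nu}{\Gamma(\nu)}\,e^{\nu t-\nu e^t},$$

which is the representation in [13] after a shift of $t$. It is regular because $p_\nu'/p_\nu=\nu(1-e^t)$. The rational quadratic profile $(1+r^2/(2\nu))^{-\nu}$ has density $p_\nu(-t)$, so it is regular too. The squared-exponential profile $e^{-r^2/2}$ corresponds to a point mass and is not regular.

Until Section 6, the profile is regular and the kernel is *isotropic*, meaning that $\Sigma(x)=\sigma^2(x)I$ with $\sigma(x)\in[\sigma_{\min},\sigma_{\max}]$. We write $w_j=w(x_j)$ and $\sigma_j=\sigma(x_j)$. By scaling, we assume that $w\le1$, that $\eta\le1$, and that the points lie in $[-1,1]^d$. For a tolerance $\epsilon\in(0,1]$, set

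$$\kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad L=\log\frac{2N\kappa}{\eta\,\epsilon\,\min(1,\sigma_{\min})}.$$

We count operations in exact real arithmetic, with unit cost for rounding, elementary functions, and evaluations of $\varphi$. Matrix norms are spectral. Constants may depend on $d$ and $\varphi$, but on nothing else.

## 3 Representation of the kernel

### 3.1 Fourier features

For $\omega\in\mathbb R^d$ and $t\in\mathbb R$, define

$$G_{x,\Sigma}(\omega,t)=(e^t/\pi)^{d/4}\,|\Sigma|^{1/4}\exp\big(\mathrm i\,\omega\cdot x-\tfrac12e^t\omega^\top\Sigma\omega\big),\tag{3.1}$$

and let $G_j=G_{x_j,\Sigma(x_j)}$. Gaussian integration shows that $\int|G_{x,\Sigma}|^2d\omega=1$ for each $t$, and that

$$\mathbf K_{ij}=w_iw_j\iint G_i\,\overline{G_j}\;p(t)\,d\omega\,dt.\tag{3.2}$$

These two facts do not require isotropy.

### 3.2 Separating the scale from the frequency

In the isotropic case, $\sigma_j$ and $\omega$ interact only through the product $\sigma_j^2e^t|\omega|^2$. We therefore replace $t$ by $u=t+2\log|\omega|$, a substitution with unit Jacobian. Then

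$$w_jG_j=|\omega|^{-d/2}\psi_j(u)\,e^{\mathrm i\omega\cdot x_j},\qquad \psi_j(u):=w_j\,(\sigma_j^2e^u/\pi)^{d/4}e^{-\sigma_j^2e^u/2},\tag{3.3}$$

and so

$$\mathbf K_{ij}=\int\psi_i(u)\psi_j(u)\left[\int e^{\mathrm i\omega\cdot(x_i-x_j)}\,\frac{p(u-2\log|\omega|)}{|\omega|^d}\,d\omega\right]du.\tag{3.4}$$

The bracket is a stationary kernel that does not involve $\sigma$. Weighted superpositions of stationary fields were proposed as non-stationary models by Fuentes [8]. Equation (3.4) shows that the isotropic kernel (2.1) is exactly such a superposition, with a continuum of components.

**Remark 2.** Regularity of $\varphi$ ensures that, at high frequency and outside a set of negligible mass, a small shift of $\omega$ changes the spectral densities in (3.4) by a small *relative* amount. For the squared-exponential kernel the spectra collapse onto spheres, and this property is lost.

### 3.3 Splitting into high and low frequencies

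For an integer $k$, let

$$\Omega=k^4,\qquad\theta(\omega)=\big(1-e^{-|\omega|^2/\Omega^2}\big)^k.$$

Inserting the factors $\theta$ and $1-\theta$ into (3.2) defines matrices $\mathbf S$ and $\mathbf T$, respectively. Both are real and positive semidefinite, and

$$\mathbf K=\mathbf S+\mathbf T.\tag{3.5}$$

The splitting is used only in the analysis.

## 4 Fast algorithm for inversion

### 4.1 Hierarchical format

Subdivide $[-2,2)^d$ dyadically down to level $J$, keeping only the cubes that contain an observation or test point. We allow up to $N$ test points, and we pad matrices with zeros where needed.

Two cubes of the same level form an *admissible* pair if their closures are disjoint but the closures of their parents are not. If the points lie in pairwise non-touching cubes of level $J$, then each off-diagonal matrix entry belongs to exactly one admissible block.

Let $\mathbb H(r)$ denote the matrices stored as a diagonal together with a factorization of rank at most $r$ for each admissible block. Such a matrix can be applied to a vector in $O(NJr)$ operations.

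**Lemma 3.** *Let $q\ge L$ be an integer. In $Nq^{d+O(1)}$ operations one can move the points, keeping their values $w_j,\sigma_j$, into pairwise non-touching cubes of a level $J=O(q)$, and compute a symmetric $\tilde{\mathbf K}\in\mathbb H(O(q^{d+2}))$ that is entrywise within $16^{-q}$ of the kernel matrices of both the original and the moved points.*

**Lemma 4.** *The product of two matrices in $\mathbb H(r)$ lies in $\mathbb H(O(J^2r))$ and can be formed exactly in $N(Jr)^{O(1)}$ operations. For $X\in\mathbb H(r)$, $r'\le r$, and $\delta>0$, every admissible block can be replaced by a rank-$r'$ approximation whose error is within $\delta$ of optimal, at total cost $N\big(Jr\log(2+\|X\|/\delta)\big)^{O(1)}$.*

Both lemmas use standard techniques (cf. [9]). Appendix B proves them in the form stated, for arbitrary point sets.

### 4.2 Derivation

Let $\tilde{\mathbf A}=\tilde{\mathbf K}+\eta^2I$, restricted to the observation points, and consider the path

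$$B(t)=\frac{\tilde{\mathbf A}+e^tI}{1+e^t},\qquad R(t)=B(t)^{-1}.$$

As $t$ decreases from $+\infty$ to $-\infty$, $R(t)$ moves from $I$ to $\tilde{\mathbf A}^{-1}$. It is analytic in a strip whose width does not depend on the conditioning. We can therefore follow it by extrapolation, correcting each step with Newton's iteration. Differentiating $\log\det B(t)$ also gives

$$\log\det\tilde{\mathbf A}=\int_{\mathbb R}\frac{e^t}{1+e^t}\,\mathrm{Tr}\,[I-R(t)]\,dt.\tag{4.1}$$

The main difficulty, addressed in Section 5, is to show that $R(t)$ stays close to $\mathbb H(r)$ for a small $r$.

### 4.3 Explicit algorithm and cost scaling

Take $q=\lceil C_1L\rceil$ and $r=\lceil C_2q^{5d+2}\rceil$ with sufficiently large constants. Let $t_j=2q-j/(2q)$, and set $Z_j=I$ for $j\le0$.

1. Construct $\tilde{\mathbf K}$ by Lemma 3.
   - **Cost scaling:** $Nq^{d+O(1)}$.
2. For $j=1,\dots,8q^2$, form $Y=\sum_{i=1}^q(-1)^{i+1}\binom qiZ_{j-i}$. Apply the update $Y\leftarrow Y(2I-B(t_j)Y)$ twice, using exact products. Truncate to $\mathbb H(r)$ with $\delta=16^{-q}$, and call the result $Z_j$.
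   - **Cost scaling:** $N(qr)^{O(1)}$ in total, by Lemma 4.
3. Return $Z=Z_{8q^2}$ as the inverse. Return $\frac1{2q}\sum_{j=1}^{8q^2}\frac{e^{t_j}}{1+e^{t_j}}\mathrm{Tr}[I-Z_j]$ as the log-determinant. Read the posterior means from $\tilde{\mathbf K}Zy$, and the variances from the diagonal of $\tilde{\mathbf K}-\tilde{\mathbf K}Z\tilde{\mathbf K}$.
   - **Cost scaling:** $N(qr)^{O(1)}$.

## 5 Error analysis

**Definition 5.** We write $\operatorname{rank}_\delta X$ for the least rank of a matrix within distance $\delta$ of $X$. For a closed axis-parallel cube $Q$, let $P_{\rm in}$ be the coordinate projection onto the points in $Q$. Let $P_{\rm out}$ be the projection onto the points outside the open concentric cube with three times the side length.

We want to bound the numerical rank of $P_{\rm in}(\mathbf K+\zeta I)^{-1}P_{\rm out}$, uniformly over $\zeta\ge\eta^2$. Translating the points, or rescaling the points and $\sigma$ together, changes neither $\mathbf K$ nor $\kappa$. In Lemmas 6–8 we therefore take $Q=[-1,1]^d$ and allow the points to lie anywhere in $\mathbb R^d$.

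We use (3.5) with $k=\lceil C_0\log(2N\kappa/(\eta\epsilon))\rceil$, where $C_0$ is a sufficiently large constant. The argument has three stages:

1. the rows of $\mathbf T$ near $Q$ have low rank;
2. $\mathbf S$ has short range and is stable under modulation;
3. once the rows and columns of $\mathbf T$ near $Q$ are removed, the inverse decays exponentially.

### 5.1 Stage (1)

**Lemma 6.** *For some $\delta=O(N\sqrt k\,2^{-k})$,*

$$\operatorname{rank}_\delta\,[(I-P_{\rm out})\mathbf T]=O\big(k^{5d+1}(1+\log\kappa)\big).$$

The proof, in Appendix B, interpolates in the value of the scale, as in [13]. Doing so piecewise in $\log\sigma$ makes the dependence on $\kappa$ logarithmic.

### 5.2 Stage (2)

Define $\mathbf A_1=\mathbf S+\zeta I$, and let $U_a=\operatorname{diag}(e^{\mathrm ia\cdot x_j})$ for $a\in\mathbb R^d$.

**Lemma 7.**

*(a) If $|x_i-x_j|\ge1/(2k)$, then $|\mathbf S_{ij}|\le e^{-k}$.*

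*(b) With $\lambda=14k^{-3}$, we have for all $a\in\mathbb R^d$ that*

$$e^{-\lambda|a|}\mathbf A_1\preceq U_a\mathbf A_1U_a^*\preceq e^{\lambda|a|}\mathbf A_1.$$

See Appendix B for the proof. Part (b) is the key estimate, and it is where (3.4) is used. Because it is a relative bound, it loses no factor of the condition number.

### 5.3 Stage (3)

**Lemma 8.** *The matrix $\mathbf A_0=\mathbf A_1+P_{\rm out}\mathbf TP_{\rm out}$ satisfies*

$$\|P_{\rm in}\mathbf A_0^{-1}P_{\rm out}\|\le6N\eta^{-4}2^{-k}.$$

The proof, also in Appendix B, writes a smooth cutoff as a superposition of the modulations $U_a$. Each of $k$ nested cutoffs then gains a factor of two.

### 5.4 Synthesizing the bounds

The three stages combine into the following structural result.

**Theorem 9.** *Let $\mathcal K$ be isotropic with a regular profile. For all points, all functions $w\le1$ and $\sigma$, every cube $Q$, and every $\zeta\ge\eta^2$,*

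$$\operatorname{rank}_\epsilon\big[P_{\rm in}(\mathbf K+\zeta I)^{-1}P_{\rm out}\big]=O\Big(\log^{5d+2}\frac{2N\kappa}{\eta\epsilon}\Big).$$

This justifies the truncations in Section 4.3 and yields our main theorem.

**Theorem 10.** *Let $\mathcal K$ be isotropic with a regular profile, for example a Matérn profile with any $\nu\in(0,\infty)$. For arbitrary $w\le1$ and $\sigma$, any $N$ observation points, and up to $N$ test points, the algorithm of Section 4.3 uses $O(NL^{Cd})$ operations, where $C$ is an absolute constant. It returns:*

1. *a matrix $Z$ with $\|Z-\mathbf A^{-1}\|\le\epsilon$, which can be applied in $O(NL^{5d+3})$ operations;*
2. *$\log\det\mathbf A$ to within $\epsilon$;*
3. *the posterior means at the test points to within $\epsilon\|y\|$, and the posterior variances to within $\epsilon$.*

Both theorems are proved in Appendix C. Unequal noise levels $\eta_j\ge\eta$ are covered as well, since a diagonal rescaling replaces $w_j$ by $w_j\eta/\eta_j$.

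## 6 Hardness of the neighboring kernels

We now drop regularity and isotropy in turn. Throughout this section $w\equiv1$, and we impose no normalization on the domain or on $\eta$. Let $M$ be an invertible $n\times n$ matrix with $m$ nonzero entries, all in $[-1,1]$. Let $\beta\ge\max(2,n,\|M^{-1}\|)$ be given.

**Definition 11.** A *design* consists of $N$ observation points, at most $N$ test points, the values of $\Sigma$ at these points, and $\eta$. It *encodes* $M$ if there are matrices $\mathbf E$ and $\mathbf D$ with $O(N)$ nonzeros such that

$$\|I-M\,\mathbf D\,\mathbf K_*\mathbf A^{-1}\mathbf E\|\le\tfrac14,\qquad \|\mathbf D\|,\ \|\mathbf E\|,\ \eta^{-1}\le\beta^{O(1)},$$

and if the design, $\mathbf E$, and $\mathbf D$ can be computed from $M$ and $\beta$ in $O(N)$ operations.

Given $b\in\mathbb R^n$, suppose that we compute the posterior mean $\mu$ for the data $y=\mathbf Eb$, with a sufficiently small tolerance $\beta^{-O(1)}$. Then $\|b-M\mathbf D\mu\|\le\|b\|/2$. Repeating this on the residual, $\lceil\log_2(1/\epsilon)\rceil$ regressions solve $M\xi=b$ to relative residual $\epsilon$. For the designs below, these regressions have $L=O(\log\beta)$ after rescaling to $[-1,1]^d$.

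Both constructions use a standard property of the posterior mean, recalled in Appendix B.

**Lemma 12.** *Suppose that $\mathcal K(x,x')=\langle g_x,g_{x'}\rangle$ in a real Hilbert space, and let $\operatorname{res}(F)=(\langle F,g_{x_i}\rangle-y_i)_{i=1}^N$. If some $F^*$ has $\|F^*\|\le R$ and $\|\operatorname{res}(F^*)\|\le\eta R$, then $\mu(x)=\langle\hat F,g_x\rangle$ for an $\hat F$ with $\|\hat F\|\le2R$ and $\|\operatorname{res}(\hat F)\|\le2\eta R$.*

### 6.1 The squared-exponential kernel

**Theorem 13.** *For the isotropic squared-exponential kernel with $\sigma(x)\in\{1,3\}$, every $M$ is encoded by a design with*

$$N=O(n^2\log^2\beta)\quad\text{if }d=2,\qquad N=O(m^{3/2}\log^3\beta)\quad\text{if }d=3.$$

The proof is in Appendix D. A wide Gaussian is, to very high accuracy, a combination of narrow Gaussians on a lattice. We observe the value zero on the whole lattice except at isolated holes. Each wide observation then imposes a linear equation on the nearest holes, and its position sets the coefficients.

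### 6.2 Anisotropic Matérn kernels

**Theorem 14.** *Let $d=2$ and let $\varphi$ be the Matérn profile with any $\nu>0$. Every $M$ is encoded by a design on a regular grid with*

$$\|\Sigma(x)-I\|\le\beta^{-1},\qquad N=O(n^2\beta^{56/\nu}).$$

The proof is in Appendix E. Perturbing $\Sigma$ in a direction $S(x)$ exposes the quantity $\mathrm{Tr}[S(x)\nabla^2v]$ for a latent field $v$. Regression can therefore impose a hyperbolic equation on $v$, and we store $M$ in its coefficients.

### 6.3 Consequences

Suppose that posterior means for the squared-exponential kernel can be computed in $N^aL^{O(1)}$ operations. By Theorem 13, general linear systems then cost $\tilde O(n^{2a})$ if $d=2$, and $\tilde O(m^{3a/2})$ if $d=3$. In the plane, the exponent $a=3/2$ familiar from skeletonization [15] corresponds to Gaussian elimination. Any $a<9/8$ would beat even the recently announced bound $9/4$ on the exponent of matrix multiplication [16].

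Likewise, by Theorem 14, log-linear solvers for anisotropic Matérn kernels of every smoothness would solve polynomially conditioned dense systems in $O(n^{2+\gamma})$ time for every $\gamma>0$.

These are reductions, so the resulting lower bounds on running time are conditional. The failure of Theorem 9 is unconditional.

**Corollary 15.** *In $d=2$ there are designs with $N\to\infty$ and $\eta\ge N^{-O(1)}$, together with squares $Q$ and tolerances $\epsilon\ge N^{-O(1)}$, for which $\operatorname{rank}_\epsilon[P_{\rm in}\mathbf A^{-1}P_{\rm out}]$ is at least*

- *$c\sqrt N/\log N$, for the squared-exponential kernel with two scales;*
- *$cN^{\nu/(2\nu+56)}$, for the anisotropic Matérn kernel with any fixed $\nu>0$.*

The proof is at the end of Appendix E. These worst-case designs do not contradict the experiments of [13], where the condition number is kept bounded. For small $\nu$, Theorem 14 rules out polylogarithmic ranks but gives no barrier on running time. We leave the exact complexity of that case open.

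## References

1. S. Ambikasaran, D. Foreman-Mackey, L. Greengard, D. W. Hogg, and M. O'Neil. Fast direct methods for Gaussian processes. *IEEE Trans. Pattern Anal. Mach. Intell.* 38, 2016.
2. N. Angleitner, M. Faustmann, and J. M. Melenk. $\mathcal H$-inverses for RBF interpolation. arXiv:2109.05763.
3. M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.
4. O. Broukal, M. Feischl, and C. Osborne. Wavelet compression for sampling deep Gaussian processes. arXiv:2610.20266.
5. J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
6. P. Eades, A. Symvonis, and S. Whitesides. Three-dimensional orthogonal graph drawing algorithms. *Discrete Appl. Math.* 103, 2000.
7. M. Feischl, F. Y. Kuo, and I. H. Sloan. Fast random field generation with $H$-matrices. *Numer. Math.* 140, 2018.
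8. M. Fuentes. A high frequency kriging approach for non-stationary environmental processes. *Environmetrics* 12, 2001.
9. L. Grasedyck and W. Hackbusch. Construction and arithmetics of $\mathcal H$-matrices. *Computing* 70, 2003.
10. P. Greengard, M. Rachh, and A. H. Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv:2210.10210.
11. W. Hackbusch, B. N. Khoromskij, and E. E. Tyrtyshnikov. Approximate iterations for structured matrices. *Numer. Math.* 109, 2008.
12. H. Harbrecht, M. Multerer, O. Schenk, and Ch. Schwab. Multiresolution kernel matrix algebra. arXiv:2211.11681.
13. P. M. Kielstra and M. Lindsey. Gaussian process regression with log-linear scaling for common non-stationary kernels. arXiv:2407.03608.
14. R. Kyng and P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.
15. V. Minden, A. Damle, K. L. Ho, and L. Ying. Fast spatial Gaussian process maximum likelihood estimation via skeletonization factorizations. *Multiscale Model. Simul.* 15, 2017.
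16. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
17. C. J. Paciorek and M. J. Schervish. Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics* 17, 2006.
18. V. Y. Pan. *Structured Matrices and Polynomials: Unified Superfast Algorithms.* Birkhäuser, 2001.
19. C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning.* MIT Press, 2006.
20. F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 2021.
21. L. N. Trefethen. *Approximation Theory and Approximation Practice*, extended edition. SIAM, 2020.
22. L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.* 56, 2014.

# Appendices

## A Glossary of notation

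Symbols introduced inside a proof are local to that proof.

| Terms | Meaning |
|---|---|
| $p$, $c_0$ | Mixing density and its regularity constant (Definition 1) |
| $\kappa$, $L$ | Ratio of scales and logarithmic size parameter (Section 2) |
| $k$, $\Omega$, $\theta$, $\mathbf S$, $\mathbf T$ | Frequency splitting (Section 3.3) |
| $J$, $\mathbb H(r)$, $q$ | Tree depth, matrix format, and working precision (Section 4) |
| $P_{\rm in}$, $P_{\rm out}$ | Projections onto a cube and onto its far field (Definition 5) |
| $M$, $n$, $m$, $\beta$ | Encoded matrix, its order, its number of nonzeros, and a bound on $n$ and on its inverse (Section 6) |

## B Proofs of technical lemmata

We use the following interpolation bound twice. Let $f$ be a function on a box of fixed dimension, with values in a Hilbert space. Suppose that in each variable separately, $f$ extends holomorphically with norm at most $H$ to the disc centered at the midpoint of that side with radius equal to its length. Then the tensor Chebyshev interpolant $f_k$ of degree $k$ satisfies

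$$\sup\|f-f_k\|=O(H2^{-k}).\tag{B.1}$$

Indeed, each disc contains the Bernstein ellipse of parameter 3, so the univariate error is at most $2H3^{-k}$ [21, Theorem 8.2]. Telescoping over the variables costs a power of the Lebesgue constant, which is $O(\log k)$ [21, Theorem 15.2].

**Proof of Lemma 3.** Let $h$ be the side length at level $J$. Round each $x_j$, $1\le j\le2N$, to the grid $8Nh\mathbb Z^d$, and add $2jh$ to its first coordinate. The points now lie in non-touching cubes and have moved by $O(N2^{-J})$.

Since $1-e^{-z}\le z^{c_0}$ for $z\ge0$, Definition 1 gives

$$\|G_{x,\sigma^2I}-G_{x',\sigma^2I}\|^2=2-2\varphi\big(|x-x'|/(\sqrt2\sigma)\big)=O\big((|x-x'|/\sigma)^{2c_0}\big)$$

in $L^2(p\,d\omega\,dt)$. Hence, for a suitable $J=O(q)$, no kernel entry changes by more than $16^{-q}/2$.

With $s=\log\sigma^2$, the kernel without its weights is

$$\operatorname{sech}^{d/2}\Big(\frac{s-s'}2\Big)\int\exp\Big(-\frac{(x-x')\cdot(x-x')}{2e^t(e^s+e^{s'})}\Big)p(t)\,dt.$$

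On an admissible pair of side $h'$ we have $|x-x'|\ge h'$. A complex change of size at most $h'/4$ in one coordinate of $x$ keeps $\operatorname{Re}[(x-x')\cdot(x-x')]$ positive. If instead $s$ is complex with $|\operatorname{Im}s|\le1$, then $\operatorname{Re}(e^s+e^{s'})>0$ and $\operatorname{Re}\cosh\frac{s-s'}2\ge\cos\frac12$. In both cases the kernel is holomorphic and $O(1)$.

Cover the range of $(x,s)$ by $O(1+\log\kappa)$ boxes, with sides $h'/4$ in $x$ and $1$ in $s$. On each box, interpolate with degree $O(q)$. By (B.1), this gives accuracy $16^{-q}/2$ with rank $O(q^{d+2})$, and both factors are explicit. Using the transpose for the mirror block ensures symmetry. ∎

**Proof of Lemma 4.** Write $X=\sum_lX_l$ and $Y=\sum_lY_l$ by level, counting diagonal entries as blocks of level $J$. Define the *offset* of two cubes of the same level as the $\ell^\infty$ distance between their centers, in units of their side. Every block has offset at most 3.

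Let $l\le l'$, and let $UV^\top$ be a block of $X_l$ with row cube $Q$. Its product with $Y_{l'}$ is $U(Y_{l'}^\top V)^\top$. This has rank at most $r$, and its nonzero columns lie in level-$l$ cubes at offset at most 6 from $Q$. Forming it costs $O(r^2)$ per point in those cubes. The case $l>l'$ is symmetric.

Thus $XY$ is a sum of $O(J^2)$ matrices, each computed in $O(Nr^2)$ operations. Each consists of blocks of rank $O(r)$ and offset at most 6, at a single level $l$. An admissible block of level $l_0$ lies within one level-$l$ block if $l\le l_0$. It meets $O(1)$ such blocks if $l_0<l\le l_0+2$. It meets none if $l\ge l_0+3$, because all offsets within it are then at least 9. Restricting and concatenating the factors proves the first claim.

For the second claim, QR factorizations reduce each block to a core $W$ of order at most $r$. The classical Jacobi iteration diagonalizes $W^\top W$ up to an error $\delta^2/2$ in $(r\log(2+\|X\|/\delta))^{O(1)}$ operations. Keeping the $r'$ leading directions gives an error within $\delta$ of optimal. ∎

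**Proof of Lemma 6.** Let $f(x,s)=\sqrt{1-\theta}\;G_{x,e^sI}\in L^2(p\,d\omega\,dt)$. Then $\mathbf T$ is the Gram matrix of the vectors $w_jf(x_j,\log\sigma_j^2)$, which have norm at most 1.

We have $1-\theta\le ke^{-|\omega|^2/\Omega^2}$. If one coordinate of $x$ has imaginary part of size at most $1/\Omega$, then

$$\|f\|^2\le\sup_\omega k\,e^{2|\omega|/\Omega-|\omega|^2/\Omega^2}\le ek.$$

If instead $|\operatorname{Im}s|\le1$, then $\|f\|^2\le(\cos1)^{-d/2}$.

Cover $[-3,3]^d\times[\log\sigma_{\min}^2,\log\sigma_{\max}^2]$ by $O(\Omega^d(1+\log\kappa))$ boxes, with sides $1/\Omega$ in $x$ and $1$ in $s$. By (B.1), on each box $f$ is within $O(\sqrt k2^{-k})$ of a subspace of dimension $(k+1)^{d+1}$. This approximates $(I-P_{\rm out})\mathbf T$ with the stated rank and with entrywise error $O(\sqrt k2^{-k})$. ∎

**Proof of Lemma 7.** (a) Let $z=x_i-x_j$ and $\tau=e^t(\sigma_i^2+\sigma_j^2)/2$, and define

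$$H(\tau)=\int e^{\mathrm i\omega\cdot z-\tau|\omega|^2}d\omega=(\pi/\tau)^{d/2}e^{-|z|^2/(4\tau)}.$$

Inserting $\theta$ into this integral produces, up to sign, the $k$-th forward difference of $H$ with step $\Omega^{-2}$. Its size is at most $\Omega^{-2k}\sup_{\tau'\ge\tau}|H^{(k)}(\tau')|$.

Apply Cauchy's estimate on the circle of radius $\tau'/2$ about $\tau'$, and then the inequality $e^{-s}\le k!/s^k$. This gives

$$|H^{(k)}(\tau')|\le k!\Big(\frac2{\tau'}\Big)^k\Big(\frac{2\pi}{\tau'}\Big)^{d/2}e^{-|z|^2/(6\tau')}\le\Big(\frac{2\pi}\tau\Big)^{d/2}\Big(\frac{12k^2}{|z|^2}\Big)^k.$$

The prefactor in $G_i\overline{G_j}$ is $(\sigma_i\sigma_je^t/\pi)^{d/2}\le(\tau/\pi)^{d/2}$. Integrating against $p$ and using $|z|\ge1/(2k)$, we obtain $|\mathbf S_{ij}|\le2^{d/2}(48/k^4)^k\le e^{-k}$.

(b) Fix $v\in\mathbb C^N$ and let $f(a)=v^*U_a\mathbf A_1U_a^*v$. By (3.3),

$$f(a)=\zeta\|v\|^2+\iint|F(\omega+a,u)|^2\,\rho(\omega,u)\,d\omega\,du,$$

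where

$$F(\omega,u)=\sum_j\bar v_j\psi_j(u)e^{\mathrm i\omega\cdot x_j},\qquad\rho(\omega,u)=|\omega|^{-d}\,p(u-2\log|\omega|)\,\theta(\omega).$$

Write $t=u-2\log|\omega|$ and $\xi=|p'(t)/p(t)|$. Since $|\nabla\log\theta|\le2k/|\omega|$,

$$|\nabla_\omega\rho|\le\frac{d+2k+2\xi}{|\omega|}\,\rho.\tag{B.2}$$

Also $\theta\le\min\{1,(|\omega|/\Omega)^{2k}\}$, so $\theta/|\omega|\le1/\Omega$. Hence $\rho$, $\rho/|\omega|$, and $\nabla_\omega\rho$ are integrable in $\omega$, while $F$ and its gradient are bounded in $\omega$. Integration by parts therefore gives

$$|\nabla f(0)|\le\iint|F|^2\,|\nabla_\omega\rho|\,d\omega\,du.$$

Where $|\omega|\ge\Omega/e$ and $\xi\le k$, the factor in (B.2) is at most $5ek/\Omega\le\lambda$. This region contributes at most $\lambda\,v^*\mathbf Sv$.

Elsewhere, use $|\omega|^{-d}|F|^2\le\|v\|^2\sum_j|G_j|^2$ and return to the variables $(\omega,t)$. Recall that $\int|G_j|^2d\omega=1$, and note that $\theta/|\omega|\le e^{1-2k}$ when $|\omega|<\Omega/e$. The remaining contribution is thus at most

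$$N\|v\|^2\int(d+2k+2\xi)\big(e^{1-2k}+\mathbf 1_{\xi>k}\big)\,p\,dt=O(Ne^{-c_0k/2})\|v\|^2\le\lambda\eta^2\|v\|^2,$$

by Definition 1 and the choice of $k$.

We conclude that $|\nabla f(0)|\le\lambda f(0)$. Replacing $v$ by $U_a^*v$ shows that $|\nabla\log f(a)|\le\lambda$ for every $a$ when $v\ne0$, and the claim follows. ∎

**Proof of Lemma 8.** For a matrix $X$, write $\|X\|_{\rm rel}=\|\mathbf A_1^{-1/2}X\mathbf A_1^{-1/2}\|$. We have $[U_a,\mathbf S]=(U_a\mathbf A_1U_a^*-\mathbf A_1)U_a$. Lemma 7(b) gives $\|\mathbf A_1^{1/2}U_a\mathbf A_1^{-1/2}\|\le e^{\lambda|a|/2}$, and hence

$$\|[U_a,\mathbf S]\|_{\rm rel}\le(e^{\lambda|a|}-1)e^{\lambda|a|/2}\le3\lambda|a|\qquad\text{if }\lambda|a|\le1.\tag{B.3}$$

For every $a$, the same quantity is at most $2N\eta^{-2}$.

*Cutoffs.* Let $h=1/(4k^2)$. For $j=1,\dots,k$, let $\chi_j$ be the indicator of $\{|x|_\infty\le1+j/k\}$, convolved $k$ times with the uniform probability density on $[-h,h]^d$. Then $\chi_1=1$ on $Q$, and every $\chi_j$ vanishes outside $(-3,3)^d$. The supports of $\chi_j$ and $1-\chi_{j+1}$ are at distance at least $1/(2k)$.

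Viewed as a diagonal matrix, $\chi_j=\int\hat\chi_j(a)U_a\,da$, where

$$|\hat\chi_j(a)|\le\prod_{i=1}^d\min(1,|a_i|^{-1})\,\min\big(1,(h|a_i|)^{-k}\big).$$

The integral of this bound is $O(\log^dk)$, and the part with $|a|_\infty>e/h$ is $O(e^{-k}\log^dk)$. For $|a|_\infty\le e/h$ we have $\lambda|a|=O(1/k)$, so (B.3) applies. Therefore

$$\|[\mathbf S,\chi_j]\|_{\rm rel}=O\big((k^{-1}+N\eta^{-2}e^{-k})\log^dk\big)\le\tfrac12.\tag{B.4}$$

*Iteration.* Let $z=\mathbf A_0^{-1}P_{\rm out}b$ with $\|b\|=1$, so that $\|z\|\le\eta^{-2}$. Since $\chi_jP_{\rm out}=0$, we have $\chi_j\mathbf A_1z=0$, and hence $\mathbf A_1\chi_jz=[\mathbf S,\chi_j]z$. Setting $E_j=\|\mathbf A_1^{1/2}\chi_jz\|$, we find that $E_k\le2N\eta^{-3}$. For $j<k$,

$$\mathbf A_1\chi_jz=[\mathbf S,\chi_j]\chi_{j+1}z-\chi_j\mathbf S(I-\chi_{j+1})z.$$

By (B.4) and Lemma 7(a), $E_j\le\frac12E_{j+1}+N\eta^{-3}e^{-k}$. It follows that $E_1\le6N\eta^{-3}2^{-k}$. Finally, $\|P_{\rm in}z\|\le\|\chi_1z\|\le E_1/\eta$. ∎

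**Proof of Lemma 12.** By the normal equations, $\hat F=\sum_i(\mathbf A^{-1}y)_i\,g_{x_i}$ minimizes $\|F\|^2+\eta^{-2}\|\operatorname{res}(F)\|^2$. The value of this functional at $F^*$ is at most $2R^2$. ∎

## C Proofs of Theorems 9 and 10

**Proof of Theorem 9.** The difference

$$X=\mathbf K+\zeta I-\mathbf A_0=(I-P_{\rm out})\mathbf T+P_{\rm out}\mathbf T(I-P_{\rm out})$$

is within $O(N\sqrt k2^{-k})$ of a matrix of rank $O(k^{5d+2})$, by Lemma 6. Moreover,

$$(\mathbf K+\zeta I)^{-1}=\mathbf A_0^{-1}-(\mathbf K+\zeta I)^{-1}X\mathbf A_0^{-1},$$

and both inverses have norm at most $\eta^{-2}$. By Lemma 8, the block in question is within $O(N\eta^{-4}\sqrt k2^{-k})\le\epsilon$ of a matrix of rank $O(k^{5d+2})$. ∎

**Proof of Theorem 10.** The constants in the factors $e^{O(L)}$ below do not depend on $C_1$. We may therefore choose $C_1$ so that each such factor is at most $2^{q/2}$.

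*The path.* By Lemma 3, the eigenvalues $\lambda$ of $\tilde{\mathbf A}$ lie in $[\eta^2/2,3N]$. So do those of $B(t)$ for real $t$. On the strip $|\operatorname{Im}t|\le1$ we have $|\lambda+e^t|\ge\max(\lambda,|e^t|)$, and hence $\|R(t)\|\le3\eta^{-2}$. For real $t$ it follows that

$$\|R^{(q)}(t)\|\le3\eta^{-2}q!,\qquad\|R(t)-I\|\le3Ne^{-t},\qquad\|R(t)-\tilde{\mathbf A}^{-1}\|\le12N\eta^{-4}e^t.\tag{C.1}$$

Let $\mathbf K'$ be the exact kernel matrix of the moved points. By the resolvent identity, $R(t)$ is within $e^{O(L)}16^{-q}$ of $(1+e^t)(\mathbf K'+(\eta^2+e^t)I)^{-1}$. Apply Theorem 9 to $\mathbf K'$ with tolerance $16^{-q}/(1+e^{2q})$. For $t\le2q$ and large $C_2$, it shows that every admissible block of $R(t)$ is within $e^{O(L)}16^{-q}$ of rank $r$.

*Induction.* We claim that $\|Z_j-R(t_j)\|\le4^{-q}$ for all $j\le8q^2$. For $j\le0$ this follows from (C.1).

Assume the claim for all indices below $j$. The $q$-th difference of $R$ with step $1/(2q)$ has norm at most $3\eta^{-2}q!/(2q)^q\le3\eta^{-2}2^{-q}$. The extrapolated matrix therefore satisfies

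$$\|Y-R(t_j)\|\le2^q4^{-q}+3\eta^{-2}2^{-q}\le4\eta^{-2}2^{-q}.$$

Each Newton update squares $I-B(t_j)Y$. After two updates, $\|Y-R(t_j)\|\le e^{O(L)}16^{-q}$. Every admissible block of $Y$ is then within $e^{O(L)}16^{-q}$ of rank $r$, so truncation changes each entry by at most $e^{O(L)}16^{-q}$. Thus $\|Z_j-R(t_j)\|\le e^{O(L)}16^{-q}\le4^{-q}$, which proves the claim.

*Outputs.* The last node is $t=-2q$. By (C.1) and Lemma 3, $\|Z-\mathbf A^{-1}\|\le e^{O(L)}4^{-q}$. This gives statements 1 and 3.

The integrand of (4.1) equals

$$\sum_\lambda\frac{(\lambda-1)e^t}{(1+e^t)(\lambda+e^t)}.$$

On the strip it is analytic and bounded by $e^{O(L)-|\operatorname{Re}t|}$. By [22, Theorem 5.1], the infinite trapezoidal rule with step $1/(2q)$ has error at most $e^{O(L)}/(e^{4\pi q}-1)$. Dropping the nodes that the algorithm does not use costs $e^{O(L)-2q}$. Replacing $R(t_j)$ by $Z_j$ costs $O(qN4^{-q})$, and replacing $\tilde{\mathbf A}$ by $\mathbf A$ costs $e^{O(L)}16^{-q}$. This proves statement 2.

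The operation counts follow from Section 4.3, since $q,J=O(L)$ and $r=O(L^{5d+2})$. ∎

## D Proof of Theorem 13

Call a square matrix $B$ a *drawn system* of width $W$ if it has the following properties:

- Its columns are indexed by a set $\mathcal V\subset\mathbb Z^d\cap[0,W]^d$, and its nonzero entries lie in $[1,3]$.
- Each row $e$ has a center $c_e\in[0,W]^d$ and a radius $\rho_e\le2$. The support of the row consists of at most three points, all at distance $\rho_e$ from $c_e$.
- Every other $v\in\mathcal V$ satisfies $|v-c_e|^2\ge\rho_e^2+1$.

We first construct a drawn system such that $\|B^{-1}\|\le\beta^{O(1)}$ and $M^{-1}$ is a submatrix of $B^{-1}$, up to known signs of its rows. We then realize it by regression.

**Step 1: width $O(n)$ in the plane.** Let $n'=n+1$ and

$$M'=\begin{pmatrix}M+2\cdot\mathbf 1\mathbf 1^\top&2\cdot\mathbf 1\\ \mathbf 1^\top&1\end{pmatrix}.$$

Its entries lie in $[1,3]$, and the Schur complement of its last entry is $M$. Hence $M^{-1}$ is the leading block of $(M')^{-1}$, and $\|(M')^{-1}\|\le\beta^{O(1)}$.

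Place unknowns $s_{i,j}$ at $(2j+1,4i)$ for $1\le i\le n'$ and $0\le j\le n'$. Place unknowns $\xi_{i,j}$ at $(2j,4i+2)$ for $0\le i\le n'$ and $1\le j\le n'$. For $1\le i,j\le n'$, impose

$$s_{i,j-1}+s_{i,j}+M'_{ij}\xi_{i-1,j}=0,\qquad s_{i,j-1}+s_{i,j}+M'_{ij}\xi_{i,j}=0.$$

These rows have centers $(2j,4i\mp\frac34)$ and radius $\frac54$. All other unknowns are at squared distance at least $\frac{25}{16}+4$ from the center. Add the rows $s_{i,0}=0$ and $s_{i,n'}=b_i$, with radius zero.

The system is square. It says that $\xi_{i,j}=\xi_{0,j}$ for all $i$, and that $\xi_j=(-1)^{n'-j+1}\xi_{0,j}$ solves $M'\xi=b$. The same elimination with a general right-hand side gives $\|B^{-1}\|\le\beta^{O(1)}$.

**Step 2: width $O(\sqrt m)$ in space.** Split each nonzero entry as $M_{ij}=(M_{ij}+2)-2$. Give each resulting term its own copy of its unknown, chain the copies by equalities, and accumulate each row through partial sums. This yields an equivalent square system of order $O(m)$, with nonzero coefficients of magnitude in $[1,3]$. Its incidence graph between unknowns and equations has degree at most 3.

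By [6], a graph with $O(m)$ vertices and degree at most 6 can be drawn in a cube of side $O(\sqrt m)$ in $\mathbb Z^3$, in $O(m^{3/2})$ time. In this drawing, vertices are lattice points, and edges are lattice paths that meet only at common endpoints and pass through no other vertex. Dilate the drawing by 4. Let $\mathcal V$ consist of the points on the paths whose coordinates are all even, omitting the equation vertices.

Tie consecutive points $v,v'\in\mathcal V$ of each path by the row $f_v+f_{v'}=0$, centered at their midpoint. Center each original equation at its vertex, with radius 2. Apply it to the last points of the incoming paths, using the absolute values of its coefficients. Whenever a path delivers the wrong sign, add to $\mathcal V$ the point of that path adjacent to its unknown vertex. This splits one tie into two and reverses the sign.

By the dilation, the closed ball of each row contains no point of $\mathcal V$ outside its support. The squared distances from a given center to points of $\mathbb Z^3$ differ by integers, so the required gap holds. Each added unknown comes with one added equation, which expresses it along a chain of length $m^{O(1)}$. Eliminating the added unknowns gives $\|B^{-1}\|\le\beta^{O(1)}$.

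**Step 3: two facts about Gaussians.** The kernel is the Gram kernel in $L^2(\mathbb R^d)$ of the functions

$$g_{x,\sigma}(z)=(\pi\sigma^2)^{-d/4}e^{-|z-x|^2/(2\sigma^2)}.$$

Let $\ell=\lceil C\sqrt{\log\beta}\,\rceil$ with $C$ large, and let $\Lambda=\ell^{-1}\mathbb Z^d\cap[-18\ell,(W+18)\ell]^d$. Then $|\Lambda|=O(W^d\log^d\beta)$, which is the claimed size.

First, let $C_d=(3/(16\pi))^{d/2}$. For $x$ within distance $\ell$ of $[0,W\ell]^d$,

$$\Big\|g_{x,3}-C_d\ell^{-d}\sum_{\lambda\in\Lambda}e^{-|x-\lambda|^2/16}g_{\lambda,1}\Big\|=O(e^{-17.5\ell^2}).\tag{D.1}$$

To see this, complete the square:

$$\frac{|x-\lambda|^2}{16}+\frac{|z-\lambda|^2}2=\frac{|x-z|^2}{18}+\frac9{16}\Big|\lambda-\frac{x+8z}9\Big|^2.$$

By Poisson summation, the sum over the full lattice equals $g_{x,3}(z)\big(1+O(e^{-16\pi^2\ell^2/9})\big)$, and $16\pi^2/9>17.5$. The omitted lattice points satisfy $|x-\lambda|\ge17\ell$ and contribute $O(e^{-18\ell^2})$.

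Second, restricting the Fourier integral to $[-\pi\ell,\pi\ell]^d$ gives, for $d\le3$,

$$\Big\|\sum_\lambda\alpha_\lambda g_{\lambda,1}\Big\|^2=\pi^{-d/2}\int\Big|\sum_\lambda\alpha_\lambda e^{\mathrm i\omega\cdot\lambda}\Big|^2e^{-|\omega|^2}d\omega\ge e^{-30\ell^2}\|\alpha\|^2.\tag{D.2}$$

Hence any $f\in\mathbb R^\Lambda$ equals $(\langle F,g_{\lambda,1}\rangle)_\lambda$ for some $F$ with $\|F\|\le e^{15\ell^2}\|f\|$. The construction exploits the gap between the exponents 15 and 17.5.

**Step 4: the design.** Set $\sigma=1$ on $\Lambda$. The test points are $\ell\mathcal V$, and the remaining points of $\Lambda$ are observed.

The support of each row $e$ is affinely independent, and up to translation only finitely many supports occur. We can therefore write $B_{ev}=\tau_e\exp(a_e\cdot(v-c_e))$ on the support, with $|a_e|,|\log\tau_e|=O(1)$. Add an observation with $\sigma=3$ at

$$x_e=\ell c_e+8a_e/\ell.$$

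Perturb $a_e$ by at most $e^{-\ell^2}$, if necessary, so that all points of the design are distinct. Expanding $|x_e-\ell v|^2$ gives $C_d\ell^{-d}e^{-|x_e-\ell v|^2/16}=\gamma_e\tilde B_{ev}$ for $v\in\mathcal V$. Here $\gamma_e\in[e^{-\ell^2/2},1]$ is explicit, and

$$\tilde B_{ev}=\tau_e\exp\Big(a_e\cdot(v-c_e)-\frac{\ell^2}{16}\big(|v-c_e|^2-\rho_e^2\big)\Big)=B_{ev}+O(e^{-\ell^2/16}).$$

In particular, $\|\tilde B^{-1}-B^{-1}\|\le\beta^{O(1)}e^{-\ell^2/16}$.

Take $\eta=e^{-17\ell^2}$. Given a right-hand side $b'$ for $B$, use the data $\gamma_eb'_e$ at $x_e$ and zero on the lattice.

Let $f^*=\tilde B^{-1}b'$ and $R=e^{15\ell^2}\|f^*\|$. By (D.2), some $F^*$ with $\|F^*\|\le R$ takes the values $f^*$ at the test points and zero on the rest of $\Lambda$. By (D.1), its residual has norm $O(\sqrt Ne^{-17.5\ell^2}R)\le\eta R$. Lemma 12 therefore applies.

Now pair (D.1) at $x=x_e$ with $\hat F$. The weights in (D.1) sum to $O(1)$, so the posterior mean $\mu\in\mathbb R^{\mathcal V}$ satisfies

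$$\gamma_e\,|(\tilde B\mu-b')_e|=O(\eta R)=O(e^{-2\ell^2}\|f^*\|).$$

It follows that $\|\mu-B^{-1}b'\|\le\beta^{O(1)}e^{-\ell^2/16}\|b'\|$.

Let $\mathbf E$ place $b$ in the appropriate rows, with the factors $\gamma_e$. Let $\mathbf D$ select the appropriate entries of $\mu$, with their signs. For large $C$, Definition 11 is satisfied. ∎

## E Proofs of Theorem 14 and Corollary 15

**Proof of Theorem 14.** We write points as $z=(z_1,z_2)$, and we write $S:\nabla^2v=\mathrm{Tr}[S\nabla^2v]$. The features (3.1) lie in the real Hilbert space of $F\in L^2(p_\nu\,d\omega\,dt)$ with $F(-\omega,t)=\overline{F(\omega,t)}$.

**Step 1: two latent fields.** Let $\tau=e^t$, $G=G_{0,I}$, and $\lambda=\nu+|\omega|^2$. To each $F$ associate the real fields

$$u(z)=\iint\bar F\,e^{\mathrm i\omega\cdot z}G\,p_\nu\,d\omega\,dt,\qquad v(z)=\frac12\iint\bar F\,e^{\mathrm i\omega\cdot z}\tau G\,p_\nu\,d\omega\,dt.$$

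For symmetric $S$ with $\|S\|\le1$, and for $0<\delta\le\frac12$, Taylor expansion of (3.1) gives

$$|I+\delta S|^{-1/4}\langle F,G_{z,I+\delta S}\rangle=u(z)+\delta\,S:\nabla^2v(z)+O(\delta^2\|F\|).\tag{E.1}$$

Indeed, the remainder in the feature is bounded by $\delta^2\sqrt\tau\,(\tau|\omega|^2)^2e^{-\tau|\omega|^2/4}$, which has norm $O(\delta^2)$.

The integral $\int\tau^jG^2p_\nu\,dt$ equals $\Gamma(\nu+1+j)\lambda^{-\nu-1-j}$ times a constant independent of $j$. By Cauchy–Schwarz in $t$,

$$\|u\|_{H^{\nu+1}}+\|v\|_{H^{\nu+3}}=O(\|F\|).\tag{E.2}$$

Conversely, let $v^*(z)=\int\hat v^*(\omega)e^{\mathrm i\omega\cdot z}d\omega$ be any real function in $H^{\nu+3}$. Choose $F$ so that $\bar F$ is a suitable constant times $\hat v^*\lambda^{\nu+2}(\lambda\tau-\nu-1)G$. The same formula shows that

$$u=0,\qquad v=v^*,\qquad\|F\|=O(\|v^*\|_{H^{\nu+3}}).\tag{E.3}$$

**Step 2: quadrature.** Let $D=[-1,n+2]^2$. By a *weight* we mean a smooth function $\phi$ supported in $D$ whose derivatives of each order are bounded independently of $n$, $M$, and $\beta$. For $h\le1$ and any translate $\Gamma$ of $h\mathbb Z^2$,

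$$\Big|h^2\sum_{z\in\Gamma}\phi(z)g(z)-\int\phi g\Big|=O\big(n^2h^\nu\|g\|_{H^{\nu+1}}\big).\tag{E.4}$$

To prove this, first take $g=e^{\mathrm i\omega\cdot z}$. The error is always $O(n^2)$, and by Poisson summation it is $O(n^2h^\nu)$ if $|\omega|\le1/h$. In particular, this covers $g=1$. For $g\in H^{\nu+1}$, integrate these bounds against $|\hat g|$, using $\int|\hat g|=O(\|g\|_{H^{\nu+1}})$ and $\int_{|\omega|>1/h}|\hat g|=O(h^\nu\|g\|_{H^{\nu+1}})$.

**Step 3: the design.** Fix an explicit $\rho\in C_c^\infty(-\frac12,\frac12)$ such that $\psi=\rho'$ has $\int\psi^2=1$. For a small constant $c>0$, set

$$\gamma=c\beta^{-7},\qquad\delta=\gamma^2,\qquad h=\delta^{2/\nu},\qquad a(z)=\sum_{i,j}M_{ij}\,\psi(z_1-j)\psi(z_2-i).$$

Split the grid $\frac h2\mathbb Z^2\cap D$ into its four cosets $\Gamma_0,\dots,\Gamma_3$ modulo $h\mathbb Z^2$. On $\Gamma_l$ set $\Sigma=I+\delta S_l(z)$, with $S_l$ as in the table. On the first three cosets, observe $y=|\Sigma|^{1/4}\delta f_l(z)$.

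| $l$ | $S_l:\nabla^2$ | $f_l$ |
|---|---|---|
| 0 | $0$ | $0$ |
| 1 | $\partial_1\partial_2-\gamma a\,\partial_1^2$ | $0$ |
| 2 | $\partial_2^2$ if $z_1\notin(0,n+1)$, otherwise $0$ | $\gamma\sum_ib_i\psi'(z_2-i)$ if $z_1\ge n+1$, otherwise $0$ |
| 3 | $\partial_1^2$ | (test points) |

This defines $y=\mathbf Eb$. We have $N=O(n^2h^{-2})=O(n^2\beta^{56/\nu})$, and we take $\eta=\delta^2\sqrt N$. By linearity we may assume that $\|b\|=1$.

**Step 4: an approximate fit.** Let $\xi=M^{-1}b$, and define

$$v_0=\sum_j\xi_j\int_0^{z_1}\rho(s-j)\,ds,\qquad v_1=\sum_{i,j}M_{ij}\xi_j\,\rho(z_2-i)\int_0^{z_1}\psi(s-j)^2\,ds.$$

Then $\partial_1\partial_2v_1=a\,\partial_1^2v_0$, and all derivatives of $v_0$ and $v_1$ are $O(n\beta)$. Let $v^*$ be $v_0+\gamma v_1$ multiplied by a smooth cutoff that equals 1 on $D$ and vanishes beyond distance 1 from it. Then $\|v^*\|_{H^{\nu+3}}=O(n^2\beta)$, and on $D$,

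$$S_1:\nabla^2v^*=-\gamma^2a\,\partial_1^2v_1,\qquad S_2:\nabla^2v^*=f_2.$$

By (E.3) and (E.1), there are $R=O(n^2\beta)$ and $F^*$ such that $\|F^*\|\le R$ and every residual of $F^*$ has size at most $\delta^2R$. Lemma 12 applies.

From now on, $u$ and $v$ are the fields of $\hat F$, and $\Delta=n^2R=O(\beta^5)$. By Cauchy–Schwarz, the residuals of $\hat F$ satisfy $h^2\sum_i|\operatorname{res}_i|=O(\delta^2\Delta)$. Sum (E.1) against a weight over each coset, and use (E.2), (E.4), and $h^\nu=\delta^2$. This gives

$$\int\phi\,u=O(\delta^2\Delta),\qquad\int\phi\,(S_l:\nabla^2v-f_l)=O(\delta\Delta).\tag{E.5}$$

The second estimate holds for $l=1$. It holds for $l=2$ whenever $\phi$ vanishes on $0<z_1<n+1$.

**Step 5: recovering the solution.** Define

$$X_{ij}=\int\psi(z_1-j)\,\psi(z_2-i)^2\,\partial_1^2v.$$

Let $\chi(z_1)$ be a smooth cutoff that equals 1 on $[0,n+1]$ and is supported in $[-1,n+2]$. Integration by parts gives

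$$\int\chi(z_1)\psi(z_2-i)\,\partial_1\partial_2v=\int\chi'(z_1)\rho(z_2-i)\,\partial_2^2v.$$

By (E.5) with $l=1$, the left side is $\gamma\sum_jM_{ij}X_{ij}+O(\delta\Delta)$. By (E.5) with $l=2$, the right side is $-\gamma b_i\int\rho\psi'+O(\delta\Delta)=\gamma b_i+O(\delta\Delta)$. Hence

$$\sum_jM_{ij}X_{ij}=b_i+O(\gamma\Delta).\tag{E.6}$$

Next, let $\Psi_i$ be the compactly supported antiderivative of $\psi(\cdot-i)^2-\psi(\cdot-1)^2$, and let $\phi=\psi'(z_1-j)\Psi_i(z_2)$. Integrating by parts and using (E.5) and (E.2),

$$X_{ij}-X_{1j}=\int\phi\,\partial_1\partial_2v=\gamma\int\phi\,a\,\partial_1^2v+O(\delta\Delta)=O(\gamma\Delta).\tag{E.7}$$

Finally, define

$$(\mathbf D\mu)_j=\frac{h^2}{\delta(1+\delta)^{1/4}}\sum_{z\in\Gamma_3}\psi(z_1-j)\,\psi(z_2-1)^2\,\mu(z).$$

By (E.1), (E.4), and the first estimate in (E.5), this equals $X_{1j}+O(\delta\Delta)$. Together with (E.6) and (E.7), we obtain

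$$\|M\mathbf D\mu-b\|=O(n^{3/2}\gamma\Delta)=O(c),$$

which is at most $\frac14$ when $c$ is small. ∎

**Proof of Corollary 15.** Apply either planar construction with $M=I$ and $\beta=n$. Let $\mathbf D_0$ consist of the first $n_0=\lfloor n/10\rfloor$ rows of $\mathbf D$. By Definition 11, all $n_0$ singular values of $\mathbf D_0\mathbf K_*\mathbf A^{-1}\mathbf E$ are at least $\frac34$.

Let $X=2n\ell$ for the squared-exponential design and $X=n$ for the Matérn design. Take $Q=[-X/4,X/4]^2$. The nonzero rows of $\mathbf E$ belong to points whose first coordinate is at least $X$, so $\mathbf E=P_{\rm out}\mathbf E$.

For large $n$, the test points used by $\mathbf D_0$ lie in $[-X/8,X/8]^2$. Both kernels decay at least exponentially, so $\|\mathbf D_0\mathbf K_*(I-P_{\rm in})\|\le n^{O(1)}e^{-cn}$. Consequently,

$$\mathbf D_0\mathbf K_*\,\big[P_{\rm in}\mathbf A^{-1}P_{\rm out}\big]\,\mathbf E$$

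has $n_0$ singular values of size at least $\frac12$. The outer factors have norm $n^{O(1)}$, so the bracket has $n_0$ singular values of size at least $n^{-O(1)}$. Substituting $N=O(n^2\log^2n)$ and $N=O(n^{2+56/\nu})$, respectively, gives the two bounds. ∎
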